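# A square-root law for jointly sparse recovery with one sensing matrix and a monotone family of diagonal operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the compressive sensing model of Herrholz and Teschke, an ill-posed operator is represented by diagonal matrices $D_\lambda$, all of which are followed by the same sensing matrix $A$. We ask how many rows $A$ needs for instance optimal jointly $k$-sparse recovery if both $A$ and the recovery map may be designed for the operator. We treat families whose logarithmic cross-ratios are comparable to those of a semigroup $\operatorname{diag}(e^{-t\mu_\ell})$, sampled finely enough in $t\in[0,1]$. For every spectrum $\mu_1\le\dots\le\mu_m$ we determine the answer up to factors depending only on the comparability constant and the constant in the error estimate. For an equispaced spectrum, the operator costs as much as multiplying the sparsity by $1+\sqrt{\mu_m-\mu_1}$. For periodic signals with $m$ frequency bands and sufficiently long period, blurred by a Gaussian of fixed width, the optimal number of rows is of order $k\sqrt m\log(1+\sqrt m/k)$, and not a single row can be saved once $k\ge C\sqrt m$.

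**Keywords:** Compressive sampling, ill-posed problems, joint sparsity, instance optimality, deconvolution

## 1 Introduction

A vector in $\mathbb R^m$ can be recovered, up to its best $k$-term approximation error, from a number of linear measurements of order

$$\varphi_k(m):=k\log(1+m/k),$$

and this order cannot be improved, see [6, 10]. Eldar [8] extended compressed sensing to signals composed of $m$ species of functions, each with infinitely many coefficients. One matrix $A\in\mathbb R^{p\times m}$ then mixes $m$ species of sampling functions into $p$. In devices such as the modulated wideband converter [15], $p$ is the number of hardware channels.

Herrholz and Teschke [12] placed an ill-posed operator in front of this sampling scheme. After diagonalization their data are $y_\lambda=AD_\lambda d_\lambda$, $\lambda\in\Lambda$, where the diagonal matrix $D_\lambda$ depends on $\lambda$ and $A$ does not. They take $A$ with the restricted isometry property and stabilize the problem by a Tikhonov term. If the squared ratio of the extreme diagonal entries exceeds $1+\sqrt2$, their regularization parameter must stay away from zero, and their error bound does not vanish even for exact data of a sparse signal.

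This raises the question of how many rows are needed when $A$ is designed for the operator. For a single matrix $D$ the answer is the classical one, since $A$ can absorb $D^{-1}$. But $A$ cannot absorb all $D_\lambda^{-1}$ at once.

We answer the question for families modelled on the semigroup $D(t)=\operatorname{diag}(e^{-t\mu_\ell})$, $0\le t\le1$. The precise assumptions are Conditions (M) and (F) in Section 3. The second, a density condition on the parameters $t$, is needed only for lower bounds. Theorem 9 shows that the optimal number of rows is comparable to

$$N_k=\max\Big\{\sum_{j=1}^n\varphi_k(|B_j|)\ :\ \sum_{j=1}^{n-1}\frac1{\mu_{\min B_{j+1}}-\mu_{\max B_j}}\le1\Big\},\tag{1.1}$$

where the maximum runs over all $n\ge1$ and all nonempty integer intervals $B_1<\dots<B_n$ in $\{1,\dots,m\}$, and $1/0=\infty$.

Put $L=\mu_m-\mu_1$. Using a separate preconditioned matrix on each parameter interval of length $1/L$ would cost about $(1+L)\varphi_k(m)$ rows. For equispaced spectra, (1.1) shows that the true order is

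$$(1+\sqrt L)\,k\,\log\Big(1+\frac m{(1+\sqrt L)\,k}\Big).$$

For such spectra we also find a threshold for $k$ beyond which $A$ must be injective. Gaussian random matrices, even with rescaled columns, can be far from optimal.

Later theory for ill-posed problems is due to Alberti, Felisi, Santacesaria and Trapasso [1, 2]. They prove sufficient sample counts for random sampling of quasi-diagonal operators, and use weights to compensate for the decay across scales. Chun and Adcock [5] study several diagonal profiles acting on one signal, whereas here each $d_\lambda$ is a separate unknown. These works do not optimize a common matrix for a family $D_\lambda$, and we know of no earlier lower bound for this problem beyond the classical one.

Several of our tools are borrowed. The lower bound ends with the packing argument of [9], in a weighted form of its version for sparsity in levels by Dirksen and Ullrich [7]. The upper bound passes through a width inequality as in [14] and uses Whitney and Vitali coverings [16]. After multiplication by $D_\lambda$ and rescaling of the rows, our matrix is nearly banded, which recalls spatially coupled matrices, see [13]. The proof of the injectivity threshold follows the idea behind the Wiman–Valiron theory of power series [11].

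*Organization of the paper:* Section 2 fixes the model and recalls two standard facts. Section 3 describes the class of operators and constructs the windows used in both bounds. Section 4 proves the main results. Section 5 applies them to deconvolution.

## 2 Preliminaries

This section defines the quantity to be determined and collects what we need from compressed sensing. Scalars are real, products of vectors are taken entrywise, and $m\ge2$ and $1\le k\le m$ are integers.

### 2.1 Sensing model

Let $\Lambda$ be a nonempty countable set and $K$ a bounded operator between Hilbert spaces. Suppose that two fixed systems $\{a_{\ell,\lambda}\}$ and $\{v_{\ell,\lambda}\}$, with $1\le\ell\le m$ and $\lambda\in\Lambda$, satisfy

$$\langle Ka_{\ell,\lambda},v_{\ell',\lambda'}\rangle=\kappa_{\ell,\lambda}\,\delta_{\ell\ell'}\delta_{\lambda\lambda'}$$

with bounded numbers $\kappa_{\ell,\lambda}>0$. For $x=\sum d_{\ell,\lambda}a_{\ell,\lambda}$, testing $Kx$ against the sampling functions $\sum_\ell A_{i\ell}v_{\ell,\lambda}$ gives

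$$y_\lambda=AD_\lambda d_\lambda,\qquad D_\lambda=\operatorname{diag}(\kappa_{1,\lambda},\dots,\kappa_{m,\lambda}),\tag{2.1}$$

see [12, Section 4.1]. We abbreviate (2.1) as $y=TDd$. The norms of $(\ell_2(\Lambda))^m$ and $(\ell_2(\Lambda))^p$ are denoted by $\|\cdot\|$, and the joint sparsity measure is

$$\Psi(d)=\sum_{\ell=1}^m\Big(\sum_{\lambda\in\Lambda}d_{\ell,\lambda}^2\Big)^{1/2}.$$

Keeping $k$ rows of $d$ of largest norm and setting the others to zero gives $d^k$.

**Definition 1** *Fix $C_0\ge1$. A matrix $A$ is called feasible if there is a map $\Delta$ such that*

$$\|\Delta(TDd)-d\|\le C_0k^{-1/2}\,\Psi(d-d^k)\quad\text{for all }d\in(\ell_2(\Lambda))^m.\tag{2.2}$$

*The least number of rows of a feasible matrix is denoted by $p_k$.*

This is the estimate of [12, Theorem 14] for exact data, without the terms caused by stabilization. No regularity of $\Delta$ is required. It matters that (2.2) covers all $d$, since exactly $k$-row-sparse signals are already determined by $2k$ generic rows.

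### 2.2 Classical estimates

The function $\varphi_k(b)$ is defined for real $k>0$ and $b\ge0$. It is nondecreasing in both variables and concave in $b$, and for $n\ge1$

$$\log2\cdot\min(b,k)\le\varphi_k(b)\le b,\qquad\varphi_{nk}(b)=n\varphi_k(b/n)\le n\varphi_k(b).\tag{2.3}$$

Throughout we write $\rho=2C_0$. The first lemma is the null space argument of [6].

**Lemma 1** *Let $A$ be feasible and $AD_\lambda h=0$ for some $\lambda\in\Lambda$. Then $\|h_S\|_1\le\rho\|h_{S^c}\|_1$ whenever $|S|\le2k$.*

*Proof.* Split $S$ into $S_1,S_2$ of size at most $k$. Placed in column $\lambda$, the vectors $-h_{S_1}$ and $h-h_{S_1}$ give the same data. The first is recovered exactly. Hence (2.2), applied to the second, gives $\|h\|_2\le C_0k^{-1/2}\|h_{S^c}\|_1$. Finally, $\|h_S\|_1\le\sqrt{2k}\|h\|_2$. □

**Lemma 2** *There is an absolute integer $n_0$ with the following property. For all positive integers $b,s,q$ with $q\ge\varphi_s(b)$ there is $G\in\{\pm1\}^{n_0q\times b}$ such that $\tilde G=(n_0q)^{-1/2}G$ satisfies, for all $x\in\mathbb R^b$,*

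$$\|\tilde Gx\|_2\le2\big(\|x\|_2+s^{-1/2}\|x\|_1\big),\qquad\|x\|_2\le2\|\tilde Gx\|_2+5s^{-1/2}\|x\|_1.\tag{2.4}$$

*Proof.* Put $s'=\min(s,b)$. By [3] or [10, Theorem 9.2], for any number of rows exceeding an absolute multiple of $s'\log(eb/s')$ there is a normalized sign matrix with $\frac12\|x\|_2\le\|\tilde Gx\|_2\le2\|x\|_2$ for all $s'$-sparse $x$. We have $s'\log(eb/s')\le3\varphi_s(b)$.

As in [4], split a general $x$ into pieces $x^0,x^1,\dots$ of $s$ entries each, in decreasing order of modulus. Then $\sum_{i\ge1}\|x^i\|_2\le s^{-1/2}\|x\|_1$, and (2.4) follows from the triangle inequality. □

## 3 Monotone families and windows

The number $p_k$ does not change if $\kappa_{\ell,\lambda}$ is multiplied by a positive factor depending only on $\ell$ or only on $\lambda$. The first is absorbed by $A$ and the second by $\Delta$. We therefore state our assumptions in terms of cross-ratios.

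### 3.1 Conditions on the operator

**Definition 2** *The family $\{D_\lambda\}$ satisfies Condition (M), with spectrum $\mu_1\le\dots\le\mu_m$ and constant $\theta\in(0,1]$, if the following holds. There are positive diagonal matrices $D(t)=\operatorname{diag}(\kappa_\ell(t))$, $t\in[0,1]$, such that each $D_\lambda$ is a positive multiple of some $D(t_\lambda)$, and for $\ell<\ell'$ and $t<t'$,*

$$\theta(\mu_{\ell'}-\mu_\ell)(t'-t)\le\log\frac{\kappa_\ell(t')\,\kappa_{\ell'}(t)}{\kappa_\ell(t)\,\kappa_{\ell'}(t')}\le(\mu_{\ell'}-\mu_\ell)(t'-t).\tag{3.1}$$

*With $L=\mu_m-\mu_1$, it satisfies Condition (F) if, in addition, every closed subinterval of $[0,1]$ of length $1/L$ contains some $t_\lambda$. For $L<1$ this imposes nothing.*

The semigroup $\kappa_\ell(t)=e^{-t\mu_\ell}$ satisfies (3.1) with $\theta=1$. In general, the logarithm of the condition number of $D(0)^{-1}D(1)$ lies between $\theta L$ and $L$. Condition (M) is assumed from now on.

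A *block* is a nonempty integer interval in $\{1,\dots,m\}$. For blocks $B<B'$ we put $\operatorname{gap}(B,B')=\mu_{\min B'}-\mu_{\max B}$. A sequence of blocks is *admissible* if it satisfies the constraint in (1.1).

### 3.2 Construction of windows

The next lemma provides one vector $g$ for which the peak of $D(t)g$ travels through prescribed blocks as $t$ varies.

**Lemma 3** *Let $B_1<\dots<B_n$ be blocks. Let $J_1>\dots>J_n$ be intervals in $[0,1]$, possibly single points, that contain their left endpoints $t_j$. Assume that numbers $M_j\ge0$ satisfy*

$$\theta\operatorname{gap}(B_j,B_{j+1})\operatorname{dist}(J_j,J_{j+1})\ge2M_j\qquad(j<n).$$

*Then there is $g\in\mathbb R^m$, positive on the blocks and zero elsewhere, such that $P_t(\ell)=g_\ell\kappa_\ell(t)$ has the following properties.*

*(i) $P_{t_j}$ is constant on $B_j$.*

*(ii) For $t\in J_j$ and $\ell\in B_i$,*

$$P_t(\ell)\le\exp\Big(-\sum_{\min(i,j)\le u<\max(i,j)}M_u\Big)P_t(\min B_j).$$

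*Proof.* Property (i) determines $g$ on each block up to a factor. Choose these factors successively so that

$$r_u(t):=P_t(\min B_{u+1})/P_t(\max B_u)$$

equals $e^{-M_u}$ at $t=t_u$. By (3.1), for $\ell<\ell'$ the logarithm of $P_t(\ell')/P_t(\ell)$ decreases in $t$ at a rate of at least $\theta(\mu_{\ell'}-\mu_\ell)$.

Let $t\in J_j$. If $u\ge j$, then $t\ge t_u$. Hence $P_t$ is nonincreasing on $B_u$, and $r_u(t)\le e^{-M_u}$ when $u<n$. If $u<j$, then $t_u-t\ge\operatorname{dist}(J_u,J_{u+1})$. Hence $P_t$ is nondecreasing on $B_u$, and $r_u(t)\ge e^{-M_u+2M_u}=e^{M_u}$. Multiplying these inequalities gives (ii). □

The functions $1/\kappa_\ell(1-t)$ also satisfy (3.1). We apply the lemma to them for the lower bound, and to $\kappa_\ell(t)$ for the upper bound.

## 4 The optimal number of sampling functions

We first bound $p_k$ from below. We then construct one matrix for all subproblems, pass to the full problem with noisy data, and evaluate the result.

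### 4.1 A lower bound for arbitrary recovery maps

The windows will turn the null space conditions at different $\lambda$ into one condition with $2k$ free positions in every block. The following lemma counts the rows that such a condition requires.

**Lemma 4** *Let $B_1,\dots,B_n$ be disjoint blocks with union $B$, and let $V\subset\mathbb R^B$ be a subspace of codimension at most $p$. Assume that $\rho'\ge1$ and that $\|x_S\|_1\le\rho'\|x_{S^c}\|_1$ for all $x\in V$ and all $S$ with $\max_j|S\cap B_j|\le2k$. Then*

$$\sum_j\varphi_k(|B_j|)\le10\,p\log(1+5\rho').$$

*Proof.* In $B_j$ choose $k_j=\min(k,|B_j|)$ disjoint cells of size $\lfloor|B_j|/k_j\rfloor$. Give a cell $c$ the weight $w_c=\log(2|c|)$, and put $H=\sum_cw_c$. Then

$$H\ge\tfrac12\sum_j\varphi_k(|B_j|).$$

For blocks with $|B_j|\le k$ this follows from (2.3). For the others it follows from $1+z\le(2\lfloor z\rfloor)^2$, valid for $z\ge1$.

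Let $Z$ consist of the vectors with exactly one nonzero entry $\pm w_c$ in each cell $c$ and zeros elsewhere. Each has $\ell_1$-norm $H$. If $a(z,z')$ is the total weight of the cells on which $z$ and $z'$ agree, then $\|z-z'\|_1=2(H-a(z,z'))$. For fixed $z$ and uniformly distributed $z'\in Z$,

$$\mathbb E\,e^{a(z,z')}=\prod_c(2-e^{-w_c})\le e^{3H/5},$$

because $2-1/r\le r^{3/5}$ for $r=2,4,6,\dots$. So the proportion of $z'$ with $a(z,z')\ge4H/5$ is at most $e^{-H/5}$. A greedy choice gives at least $e^{H/5}$ elements of $Z$ with mutual distances at least $2H/5$.

The support $S$ of a difference $v=z-z'$ has at most $2k$ elements in each block. Thus, for $x\in V$,

$$\|v-x\|_1=\|v-x_S\|_1+\|x_{S^c}\|_1\ge\big(\|v-x_S\|_1+\|x_S\|_1\big)/\rho'\ge\|v\|_1/\rho'.$$

In the quotient $\ell_1(B)/V$, the chosen points therefore have norm at most $H$ and mutual distances at least $2H/(5\rho')$. Comparing volumes yields $e^{H/5}\le(1+5\rho')^p$. □

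**Theorem 5 (lower bound)** *Assume (M) and (F). With an absolute constant $c>0$,*

$$p_k\ge\frac{c\,\theta}{\log^2(2C_0)}\,N_k.$$

*Proof.* Let $A$ be feasible with $p$ rows. Put $\eta=1/(1+4\rho)$, $M=\log(1/\eta)$ and $E=1+2M/\theta$.

*First step: choice of blocks and parameters.* Take a maximizing sequence in (1.1), with gaps $\gamma_j$. Group its blocks according to the value of $\lfloor2E\sum_{i<j}1/\gamma_i\rfloor$. There are at most $2E+1$ groups, each consisting of consecutive blocks. Keeping the best group and renumbering, we have

$$\sum_{j=1}^n\varphi_k(|B_j|)\ge\frac{N_k}{2E+1},\qquad\sum_{j<n}\frac E{\gamma_j}<\frac12.\tag{4.1}$$

If $n=1$, let $t_1$ be any of the $t_\lambda$. Otherwise $1/L\le1/\gamma_j<1/2$ for all $j<n$. By (F) we can choose among the $t_\lambda$ successively

$$t_1\in[0,1/L],\qquad t_{j+1}\in t_j+\frac{2M}{\theta\gamma_j}+[0,1/L].$$

These intervals stay in $[0,1]$ by (4.1), since the $j$-th step advances by at most $E/\gamma_j$.

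*Second step: decoupling.* Apply Lemma 3 to the functions $1/\kappa_\ell(1-t)$, with $J_j=\{1-t_j\}$ and $M_j=M$. With the resulting $g$, let $V$ be the space of vectors $x$ supported in $\bigcup_jB_j$ with $A(gx)=0$. Its codimension among vectors with this support is at most $p$.

For $x\in V$, the vector $D(t_j)^{-1}(gx)$ lies in the kernel of $AD(t_j)$. After division by a positive constant, it equals $x$ on $B_j$ and is bounded entrywise by $\eta^{|i-j|}|x|$ on $B_i$. If $|S\cap B_j|\le2k$ for all $j$, Lemma 1 gives

$$\|x_{S\cap B_j}\|_1\le\rho\|x_{B_j\setminus S}\|_1+\rho\sum_{i\ne j}\eta^{|i-j|}\|x_{B_i}\|_1.$$

Sum over $j$ and use $2\rho\eta/(1-\eta)=1/2$. We obtain $\|x_S\|_1\le\rho\|x_{S^c}\|_1+\frac12\|x\|_1$, so Lemma 4 applies with $\rho'=2\rho+1$. Together with (4.1) it gives

$$N_k\le10(2E+1)\log(10\rho+6)\,p,$$

which implies the claim. □

### 4.2 One sensing matrix for all finite dimensional subproblems

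We first describe the idea for an equispaced spectrum. On a block of $b$ species, one preconditioner works on a parameter interval of length about $m/(Lb)$. This cuts $\{1,\dots,m\}\times[0,1]$ into about $L$ tiles, each requiring about $\varphi_k(b)$ rows. By Lemma 3, well separated tiles on a common diagonal can share their rows. There are about $m/b+Lb/m$ diagonals, and $b=m/\sqrt L$ reduces this to $2\sqrt L$.

For a general spectrum the tiles must vary in size. The next lemma supplies them.

**Lemma 6** *Let $s$ be a positive integer and $\tau=N_s$. There is a partition of $\mathbb R$ into consecutive intervals $I_j$, $j\in\mathbb Z$, such that $q_j=\tau/|I_j|$ and $B_j=\{\ell:\mu_\ell\in I_j\}$ satisfy*

$$q_j\in2^{\mathbb Z},\qquad q_j\ge\varphi_s(|B_j|),\qquad\frac12\le\frac{q_{j+1}}{q_j}\le2,\qquad\sum_jq_j\le80\tau.\tag{4.2}$$

*In particular, $q_j$ is an integer if $B_j\ne\emptyset$.*

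*Proof.* Consider the dyadic intervals $I=\tau2^{-n}[a,a+1)$ with $n,a\in\mathbb Z$. Put $q(I)=\tau/|I|$, and let $3I$ be the union of $I$ and its two neighbours of the same length. Call $I$ *heavy* if

$$q(I)<\varphi_s\big(|\{\ell:\mu_\ell\in3I\}|\big),$$

and *light* otherwise. The parent of a heavy interval is heavy, all sufficiently short intervals are light, and every point lies in a heavy interval. So the maximal light intervals form a locally finite partition $\{I_j\}$ with the first two properties in (4.2).

Suppose that two adjacent members $I,I'$ satisfy $|I'|\le|I|/4$. The parent of $I'$ is then shorter than $I$, and its triple lies in $3I$. It is therefore light, contrary to the maximality of $I'$. This proves the third property.

For the last property, run through the heavy intervals in order of increasing length. Select an interval if its triple is disjoint from the triples already selected. Each such triple contains some $\mu_\ell$, so we obtain finitely many intervals $H_1<\dots<H_r$.

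For every heavy $I$, the triple $3I$ meets some $3H_u$ with $|H_u|\le|I|$. For given $u$, at most five intervals $I$ of each such length do so. Since every $I_j$ is a child of a heavy interval,

$$\sum_jq_j\le4\sum_{I\text{ heavy}}q(I)\le40\sum_{u=1}^rq(H_u).$$

We show by induction that $Q_v=\sum_{u\le v}q(H_u)\le2\tau$, starting from $Q_0=0$. Let $B_u'=\{\ell:\mu_\ell\in3H_u\}$. Then $\operatorname{gap}(B'_{u-1},B'_{u+1})\ge3\tau/q(H_u)$. If $Q_{v-1}\le2\tau$, the odd-numbered blocks among $B'_1,\dots,B'_v$ thus form an admissible sequence, and so do the even-numbered ones. Since the $H_u$ are heavy,

$$Q_v\le\sum_{u\le v}\varphi_s(|B'_u|)\le2N_s=2\tau.$$

This proves (4.2). Finally, $B_j\ne\emptyset$ implies $q_j\ge\log2>1/2$, so the power of two $q_j$ is an integer. □

**Proposition 7** *Assume (M), and let $s$ be a positive integer. There is a matrix $A$ with entries in $[-1,1]$ and at most $C\theta^{-1}N_s$ rows, where $C$ is absolute, such that for all $t\in[0,1]$ and $h\in\mathbb R^m$,*

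$$\|h\|_2\le20\,s^{-1/2}\|h\|_1+7\,\frac{\|AD(t)h\|_2}{\min_\ell\kappa_\ell(t)}.\tag{4.3}$$

*Proof.* We use the notation of Lemma 6. The letters $j,j'$ denote indices with $B_j,B_{j'}\ne\emptyset$, while $u$ runs over all integers.

*First step: the tiles.* Put $S_j=q_j+2\sum_{u<j}q_u$. For an integer $i\ge0$, let $Q_{ij}$ be the interval of the form $q_j[a,a+1)$, $a\in\mathbb Z$, that contains $i$. Define

$$J_{ij}=\{t\in[0,1]:\tau t+S_j\in Q_{ij}\}.$$

Then $|I_j|\,|J_{ij}|\le1$. Moreover, $t\in J_{ij}$ implies $|\tau t+S_j-i|<q_j$. In particular $J_{ij}$ is empty unless $i<161\tau$.

For $j<j'$, $t\in J_{ij}$ and $t'\in J_{ij'}$ we get

$$\tau(t-t')>S_{j'}-S_j-q_j-q_{j'}=2\sum_{j<u<j'}q_u.\tag{4.4}$$

On the other hand, $\operatorname{gap}(B_j,B_{j'})\ge\sum_{j<u<j'}\tau/q_u$. Put $R=2+\lceil5/\theta\rceil$. If $j'-j\ge R$, the Cauchy–Schwarz inequality gives

$$\theta\operatorname{gap}(B_j,B_{j'})\operatorname{dist}(J_{ij},J_{ij'})\ge2\theta(j'-j-1)^2\ge10(j'-j).\tag{4.5}$$

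*Second step: the matrix.* For $0\le i<161\tau$ and a residue $r$ modulo $R$, let $\mathcal J_{i,r}$ be the set of $j\equiv r$ with $J_{ij}\ne\emptyset$. Discard the pairs $(i,r)$ for which this set is empty.

By (4.4) and (4.5), Lemma 3 applies to the blocks $B_j$ and intervals $J_{ij}$, $j\in\mathcal J_{i,r}$, with exponent $5(j'-j)$ between consecutive members $j<j'$. Let $g^{i,r}$ be the resulting window, scaled to have maximum one.

Choose $G_j\in\{\pm1\}^{n_0q_j\times|B_j|}$ by Lemma 2, and cut it into slices $G_j^{(0)},\dots,G_j^{(q_j-1)}$ of $n_0$ rows each. Let $A$ be the stack of the matrices

$$A^{i,r}x=\sum_{j\in\mathcal J_{i,r}}G_j^{(i\bmod q_j)}\,(g^{i,r}x)_{B_j}.$$

Its entries lie in $[-1,1]$. Since $\tau\ge\log2$, it has at most $n_0R(161\tau+1)\le C\theta^{-1}N_s$ rows.

*Third step: the estimate.* Fix $t$ and $h$, and put $a_j=\|h_{B_j}\|_2$ and $b_j=s^{-1/2}\|h_{B_j}\|_1$. Whenever $J_{ij}\ne\emptyset$, let $\omega^{ij}$ be the vector $(\kappa_\ell(t)/\kappa_\ell(\min J_{ij}))_{\ell\in B_j}$, scaled to have maximum one. It depends on $i$ only through $Q_{ij}$.

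Now fix $j$, with residue $r$. Let $Q$ be the set of the $q_j$ consecutive integers $i$ for which $t\in J_{ij}$. For these $i$, the vector $\omega^{ij}=:\omega$ is the same, and $\omega\ge1/e$ by (3.1) and $|I_j|\,|J_{ij}|\le1$.

For $i\in Q$, let $\beta_i$ be the largest entry of $D(t)g^{i,r}$. Then $\beta_i\ge\min_\ell\kappa_\ell(t)$. By Lemma 3, for $j'\in\mathcal J_{i,r}$,

$$\beta_i^{-1}D(t)g^{i,r}=c_{ij'}\,\omega^{ij'}\ \text{ on }B_{j'},\qquad c_{ij}=1,\quad0\le c_{ij'}\le e^{-5|j-j'|}.$$

Consider the vector

$$y^j=(n_0q_j)^{-1/2}\big(\beta_i^{-1}A^{i,r}D(t)h\big)_{i\in Q}.$$

By (4.4), a pair $(i,r)$ is used for at most one $j$. Hence

$$Y:=\Big(\sum_j\|y^j\|_2^2\Big)^{1/2}\le\frac{\|AD(t)h\|_2}{\min_\ell\kappa_\ell(t)}.$$

The block $B_j$ contributes exactly $\tilde G_j(\omega h_{B_j})$ to $y^j$. For $j'\ne j$, the set $Q$ meets $\max(1,q_j/q_{j'})$ of the intervals $Q_{ij'}$, and within each of them every slice of $G_{j'}$ occurs at most once. By (2.4), the contribution of $B_{j'}$ to $y^j$ has norm at most

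$$e^{-5|j-j'|}\Big(\max\Big(1,\frac{q_j}{q_{j'}}\Big)\frac{q_{j'}}{q_j}\Big)^{1/2}\,2(a_{j'}+b_{j'})\le2\cdot100^{-|j-j'|}(a_{j'}+b_{j'}).$$

Here we used $q_{j'}/q_j\le2^{|j-j'|}$ and $\sqrt2e^{-5}<1/100$. The second inequality in (2.4), applied to $\omega h_{B_j}$, now gives

$$\frac{a_j}e\le2\|y^j\|_2+5b_j+4\sum_{j'\ne j}100^{-|j-j'|}(a_{j'}+b_{j'}).$$

Taking $\ell_2$-norms in $j$ and using Young's inequality for convolutions, we obtain

$$\Big(\frac1e-\frac8{99}\Big)\|a\|_2\le2Y+\Big(5+\frac8{99}\Big)\|b\|_2.$$

Since $1/e-8/99>2/7$, $\|a\|_2=\|h\|_2$ and $\|b\|_2\le s^{-1/2}\|h\|_1$, this proves (4.3). □

### 4.3 Recovery for the full problem

The numbers $\kappa_{\ell,\lambda}$ may accumulate at zero, so noisy data require regularization. For $\alpha>0$, let $P_\alpha$ set to zero all columns $\lambda$ with $\min_\ell\kappa_{\ell,\lambda}<\alpha$. The minimizers below exist because $\Psi$ is a norm equivalent to the Hilbert norm and the constraint sets are nonempty, closed and convex.

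**Theorem 8 (recovery)** *Assume (M). There is a matrix $A$ with entries in $[-1,1]$ and at most $C\theta^{-1}N_k$ rows, where $C$ is absolute, such that the following holds for every $d\in(\ell_2(\Lambda))^m$.*

*(i) Every minimizer $d^*$ of $\Psi(d')$ subject to $TDd'=TDd$ satisfies*

$$\|d^*-d\|\le k^{-1/2}\Psi(d-d^k).$$

*(ii) Let $\|y^\delta-TDd\|\le\delta$ and $\alpha>0$. Every minimizer $d^*$ of $\Psi(d')$ subject to $\|P_\alpha(TDd'-y^\delta)\|\le\delta$ satisfies*

$$\|d^*-d\|\le k^{-1/2}\Psi(d-d^k)+28\,\frac\delta\alpha+\|d-P_\alpha d\|.\tag{4.6}$$

*Proof.* Take the matrix of Proposition 7 with $s=6400k$. By (2.3), $N_s\le6400N_k$. Inequality (4.3) is unchanged if $D(t)$ is multiplied by a positive number, so it holds for every $D_\lambda$.

We prove (ii). The element $\bar d=P_\alpha d$ satisfies the constraint, and $d^*=P_\alpha d^*$ by minimality. Thus $h=d^*-\bar d$ satisfies $h=P_\alpha h$ and $\|TDh\|\le2\delta$. Apply (4.3) to each column of $h$. Minkowski's inequality gives $(\sum_\lambda\|h_\lambda\|_1^2)^{1/2}\le\Psi(h)$, and therefore

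$$\|h\|\le\tfrac14k^{-1/2}\Psi(h)+14\,\delta/\alpha.\tag{4.7}$$

Let $S$ be the set of rows kept in $d^k$. From $\Psi(\bar d+h)\le\Psi(\bar d)$ we get $\Psi(h_{S^c})\le\Psi(h_S)+2\Psi(\bar d_{S^c})$. Hence

$$\Psi(h)\le2\sqrt k\,\|h\|+2\Psi(d-d^k).$$

Inserting this into (4.7) gives $\|h\|\le k^{-1/2}\Psi(d-d^k)+28\delta/\alpha$, and (4.6) follows.

For (i), take $\bar d=d$. Then $AD_\lambda h_\lambda=0$ for all $\lambda$, so (4.7) holds without its last term, and the same argument applies. □

With $\alpha=\sqrt\delta$, the last two terms in (4.6) tend to zero with $\delta$. In particular, the reconstructions of a $k$-row-sparse $d$ converge to $d$. Theorems 5 and 8(i) together give the main result.

**Theorem 9 (optimal number of rows)** *Assume (M) and (F). With absolute constants $c,C>0$, for every spectrum, every $1\le k\le m$ and every $C_0\ge1$,*

$$\frac{c\,\theta}{\log^2(2C_0)}\,N_k\ \le\ p_k\ \le\ \frac C\theta\,N_k.$$

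*The upper bound does not require (F).*

Thus even an error constant $C_0$ growing polynomially in $m$ saves at most a factor of order $\log^2m$.

### 4.4 Relation between the spectrum and the number of rows

We now express $N_k$ through the spread $L$.

**Corollary 10 (square-root law)** *Assume (M), and put $\nu=1+\sqrt L$. Then $p_k\le C\theta^{-1}\varphi_{\nu k}(m)$. Assume also (F), and that $\mu_{\ell+1}-\mu_\ell\ge c_1L/m$ for $m/2\le\ell<m$ with some $c_1>0$. Then*

$$p_k\asymp\nu k\log\Big(1+\frac m{\nu k}\Big),$$

*with constants depending only on $\theta$, $C_0$ and $c_1$.*

*Proof.* The gaps $\gamma_j$ of an admissible sequence of $n$ blocks satisfy $(n-1)^2\le\sum\gamma_j\sum1/\gamma_j\le L$. Hence $n\le\nu$, and by concavity

$$\sum_j\varphi_k(|B_j|)\le n\varphi_k(m/n)\le\varphi_{\nu k}(m).$$

For the converse, put $n=\max\{1,\lfloor\min(m/4,\sqrt{c_1L/8})\rfloor\}$. We claim that $N_k\ge\varphi_{nk}(m)/8$. If $n=1$, use the single block $\{1,\dots,m\}$.

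Otherwise take $2n$ consecutive blocks of size $\lfloor m/(4n)\rfloor\ge m/(8n)$ among the indices $\ell\ge m/2$, and keep every second one. Their gaps are at least $c_1L/(8n)\ge n$, so they are admissible. Thus $N_k\ge n\varphi_k(m/(8n))\ge\varphi_{nk}(m)/8$.

Finally, $n\ge c'\min(m,\nu)$ with $c'\in(0,1]$ depending only on $c_1$. By (2.3), $\varphi_{nk}(m)\ge c'\log2\cdot\varphi_{\nu k}(m)$. Theorem 9 now gives the result. □

Some assumption on the spacing is needed for the lower bound. If the spectrum takes only two values, then $N_k\le\varphi_{2k}(m)$ however large $L$ is.

Corollary 10 gives $p_k\asymp m$ once $\nu k\ge m$. The next statement sharpens this to an equality.

**Proposition 11 (no compression)** *Assume (M) and (F), and let $\mu_{\ell+1}-\mu_\ell\ge\sigma>0$ for all $\ell<m$. Put $C_1=1+2\theta^{-1}\log(2+4C_0)$. If $\sigma k^2\ge C_1m$, then every feasible matrix is injective, and so $p_k=m$.*

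*Proof.* Suppose that $A$ is feasible and $0\ne u\in\ker A$. Let $\pi_t$ be the probability vector proportional to $(|u_\ell|/\kappa_\ell(t))_\ell$. Put $\varepsilon=1/(2+2\rho)$, and let $a(t)$ be the least $a$ with $\pi_t([1,a])>\varepsilon$.

Let $t$ be one of the $t_\lambda$, and write $a=a(t)$. By Lemma 1, the complement of any set of at most $2k$ indices has $\pi_t$-mass at least $2\varepsilon$. Hence $\pi_t([a+2k,m])\ge\varepsilon$. In particular $a+2k\le m$ and $L\ge\sigma k$.

For $t'>t$, $\ell\le a+k$ and $\ell'\ge a+2k$, condition (3.1) gives

$$\pi_{t'}(\ell)\,\pi_t(\ell')\le e^{-\theta\sigma k(t'-t)}\,\pi_t(\ell)\,\pi_{t'}(\ell').$$

Summation yields $\varepsilon\,\pi_{t'}([1,a+k])\le e^{-\theta\sigma k(t'-t)}$. Therefore $a(t')>a(t)+k$ whenever $t'-t\ge(C_1-1)/(\sigma k)$.

Put $n=\lfloor m/k\rfloor$, so that $nC_1\le\sigma k$. By (F), we can choose $t_1,\dots,t_n$ among the $t_\lambda$ with $\sigma k\,t_j\in[jC_1-1,jC_1]$. Then

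$$m\ge a(t_n)+2k>(n+1)k>m,$$

a contradiction. Since the identity matrix is feasible, $p_k=m$. □

Lastly, we show that rescaling the columns of a Gaussian matrix cannot replace the construction of Section 4.2.

**Proposition 12** *Assume (M), $p\ge1$ and $4p+2\le m$. Let $A=GW$, where $G\in\mathbb R^{p\times m}$ has independent standard normal entries and $W$ is a fixed positive diagonal matrix. For any $t<t'$ among the $t_\lambda$, the probability that $A$ is feasible is at most*

$$2C_0\,p\,\exp\Big(-\frac\theta2(\mu_{m-2p}-\mu_{2p+1})(t'-t)\Big).$$

*Proof.* Put $w_\ell(t)=W_{\ell\ell}\kappa_\ell(t)$. Let $U_t$ index $p$ largest of these numbers, and let

$$\Gamma_t=\min_{\ell\in U_t}w_\ell(t)\Big/\min_\ell w_\ell(t).$$

Define $U_{t'}$ and $\Gamma_{t'}$ in the same way. There are indices $\ell\le2p+1$ and $\ell'\ge m-2p$ outside $U_t\cup U_{t'}$. Their cross-ratio in (3.1) is at most $\Gamma_t\Gamma_{t'}$. So one of the two factors, say $\Gamma_t$, is at least $\exp(\frac\theta2(\mu_{m-2p}-\mu_{2p+1})(t'-t))$.

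Choose $\ell_0\notin U_t$ minimizing $w_\ell(t)$. The kernel of $G$ restricted to the columns $U_t\cup\{\ell_0\}$ is almost surely a line. By rotation invariance, it is distributed as the span of a standard normal vector $z$. If $A$ is feasible, Lemma 1 applied to $h=z/w(t)$ and $S=\{\ell_0\}$ gives

$$|z_{\ell_0}|\le\rho\,\Gamma_t^{-1}\sum_{\ell\in U_t}|z_\ell|.$$

Since $\mathbb P(|z_{\ell_0}|\le x)\le x$ and $\mathbb E|z_\ell|\le1$, this event has probability at most $\rho p/\Gamma_t$. □

## 5 Examples

We apply the results to the deconvolution of multiband signals. Let $K$ be convolution on the circle $\mathbb R/2\pi n\mathbb Z$, with a bounded even Fourier multiplier equal to $e^{-f(\xi)}$ for $\xi\ge1$. Let $a_{\ell,\lambda}=v_{\ell,\lambda}$ be the normalized sines and cosines of frequency $\ell+t_\lambda$, where $t_\lambda\in\{0,1/n,\dots,1-1/n\}$. A $k$-row-sparse signal then occupies at most $k$ of the $m$ bands $[\ell,\ell+1)$.

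Here $\kappa_\ell(t)=e^{-f(\ell+t)}$, and the middle term of (3.1) equals

$$\int_\ell^{\ell'}\!\!\int_t^{t'}f''(x+u)\,du\,dx.$$

Condition (F) holds if $n\ge L$, which we assume below.

Consider first $f(\xi)=\xi^a$ with $a\ge1$. Since $x\le x+u\le2x$ in the integral, (M) holds with

$$\mu_\ell=\max(1,2^{a-2})\,a\,\ell^{a-1},\qquad\theta=2^{-|a-2|}.$$

Corollary 10 gives, with constants depending only on $a$ and $C_0$,

$$p_k\asymp k\,m^{(a-1)/2}\log\Big(1+\frac{m^{(3-a)/2}}k\Big).$$

For $f(\xi)=b\log\xi$ with $b>0$, replace $t$ by $1-t$. Then (M) holds with $\mu_\ell=-b/\ell$ and $\theta=1/4$. Since $L\le b$, we have $\varphi_k(m)\le N_k\le(1+\sqrt b)\varphi_k(m)$. The table lists the main cases, for fixed exponents and fixed $C_0$.

| Multiplier for $\xi\ge1$ | Order of $p_k$ |
|---|---|
| $\xi^{-b}$ | $k\log(1+m/k)$ |
| $e^{-\xi}$ | $k\log(1+m/k)$ |
| $e^{-\xi^2}$ | $k\sqrt m\,\log(1+\sqrt m/k)$ |
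| $e^{-\xi^a}$, $a\ge3$ | $m$, already for $k=1$ |

The number of rows thus does not follow the usual division into mildly and severely ill-posed problems. The Poisson multiplier $e^{-\xi}$ amplifies noise exponentially but needs no additional rows. What costs rows is the curvature of $f$.

For the Gaussian multiplier we have $\mu_\ell=2\ell$ and $\theta=1$. With $C_0=1$, Proposition 11 gives $p_k=m$ for all $2\sqrt m\le k\le m$. For fixed $k$, the matrix of Theorem 8 has $O(\sqrt m\log m)$ rows. In contrast, by Proposition 12 a Gaussian random matrix with any fixed column scaling and $p\le(m-2)/4$ rows is feasible with probability at most $2C_0p\,e^{-(m-4p-1)/2}$. This is exponentially small in $m$ for all $p\le m/5$.

These results concern one-parameter families satisfying (M). We have not determined $p_k$ for families with several parameters, such as those arising from blurred images, or for parameter sets that violate (F).
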